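\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sb}{\mathsf S}

\begin{document}

\title{The Andreev--Altshuler Formula for Real and Complex Band Matrices on a Ring, and Its Extension to $n$ Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Andreev--Altshuler formula for the oscillatory part of the level correlations in both the orthogonal and the unitary class. The model is an $N\times N$ block band matrix on a ring, of width $N^{1/2+\varepsilon}\le W\le N^{1-\varepsilon}$. Its independent entries need not be Gaussian; we assume bounded moments and vanishing third moments. The density is smeared over one level spacing, and the separations range from $N^\varepsilon$ spacings to slightly beyond the Thouless energy. The formula includes the dependence on a Gaussian perturbation and has a power-saving error. It is the case $n=2$ of a formula for any even number $n$ of levels at comparable distances, half of them taken at positive and half at negative frequency. Each pair of levels contributes a power of the spectral determinant of the diffusion operator. The symplectic class is not treated.
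\end{abstract}

\maketitle

The levels of a disordered conductor obey Wigner--Dyson statistics only within a limited energy window. Its width is the Thouless energy, the inverse of the time needed to diffuse across the sample. Measured in mean level spacings, this width is the dimensionless conductance $g$. At separations of order $g$ the spectrum starts to depend on the geometry of the sample.

Let $R(s,x)$ be the correlation of the level densities at two energies $s$ spacings apart, for two Hamiltonians that differ by a perturbation of dimensionless strength $x$. At large $s$ it has a smooth part and an oscillatory part. Altshuler and Shklovskii \cite{AS} found the smooth part, and Kravtsov and Mirlin \cite{KM} found the first correction to random matrix theory for $s\ll g$. Andreev and Altshuler \cite{AA} obtained the oscillatory part from a second stationary point of Efetov's $\sigma$-model \cite{Efetov}. In the orthogonal ($\beta=1$) and unitary ($\beta=2$) classes it is
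\begin{equation}
R_{\rm osc}(s,x)=\frac{\cos 2\pi s}{2(\pi y)^{4/\beta}}\,P(s,x)^{2/\beta},\qquad
P(s,x)=\prod_{\epsilon_l\ne0}\Big|1+\frac{x^2-is}{\epsilon_l}\Big|^{-2}.
\label{AA}
\end{equation}
Here $y^2=s^2+x^4$, and the $\epsilon_l$ are the eigenvalues of the diffusion operator in units of the spacing. (The preprint of \cite{AA} has a minus sign for $\beta=1$. The plus sign is the one we prove, and it agrees with the GOE asymptotics \cite{Mehta}.)

The formula was rederived with replicas by Kamenev and M\'ezard \cite{KaMe}. Bogomolny and Keating \cite{BK} explained it as the average of an exponential of the smoothed counting function, a picture close to bosonization \cite{Haldane,KT}. None of these derivations is rigorous.

The rigorous results concern band matrices. Erd\H{o}s and Knowles \cite{EK} proved the Altshuler--Shklovskii formulas on mesoscopic scales, where the oscillations are averaged out. In one dimension, convergence to Wigner--Dyson statistics was proved in \cite{SS,YY} for complex Gaussian entries, and by Erd\H{o}s and Riabov \cite{ER} for general entries in both classes. Ghosal and Remy \cite{GR} constructed the limit at fixed $g$ for complex Gaussian entries, and showed that it tends to the sine process as $g\to\infty$. These theorems do not resolve Eq.~(\ref{AA}), which at $s\sim g$ has size $g^{-2}$ for $\beta=2$ and $g^{-4}$ for $\beta=1$.

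In this Letter we prove Eq.~(\ref{AA}) for a band matrix on a ring, including the orthogonal case and non-Gaussian entries, and we extend it to $n$ levels.

Divide $N=WL$ sites into $L$ blocks of size $W$, indexed by $\alpha\in\mathbb Z/L\mathbb Z$. Put $\Sb_{\alpha\gamma}=1/3$ if $\alpha-\gamma\in\{0,\pm1\}$, and $\Sb_{\alpha\gamma}=0$ otherwise. Put $S_{ab}=\Sb_{\alpha\gamma}/W$ for sites $a\in\alpha$, $b\in\gamma$. A \emph{band matrix} is a Hermitian matrix $H$ whose entries are centered, independent up to symmetry, and satisfy
\[
\E|H_{ab}|^2=S_{ab},\qquad \E|H_{ab}|^d\le C_dW^{-d/2}\quad\text{for all }d .
\]
For $\beta=1$ the entries are real. For $\beta=2$ we require $\E H_{ab}^2=0$ when $a\ne b$. The perturbed Hamiltonians are
\[
H_j=\sqrt{1-\theta}\,H+\sqrt\theta\,Y_j,\qquad j=1,\dots,n,
\]
where the $Y_j$ are independent Gaussian band matrices of the same class. For $\theta=0$ they all equal $H$.

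Let $\rho(E)=\sqrt{4-E^2}/2\pi$ and $s(E)=N\int_{-2}^E\rho$. Given energies $E_1,\dots,E_n$, put $s_j=s(E_j)$ and
\[
g=\frac{8\pi}{3}\rho(E_1)^2\frac{W^2}{N},\qquad x^2=2\pi\rho(E_1)^2N\theta,\qquad y_{jk}^2=(s_j-s_k)^2+x^4 .
\]
On a ring $\epsilon_l=\pi^2gl^2$ with $l\in\mathbb Z$, so that
\begin{equation}
P(s,x)=\Big|\frac{\sqrt\zeta}{\sinh\sqrt\zeta}\Big|^4,\qquad \zeta=\frac{x^2-is}{g}.
\label{P}
\end{equation}
To isolate the oscillations we smear the density over one spacing and remove the frequencies near zero. For arbitrary fixed $\chi_j\in C_c^\infty(0,\infty)$, let
\[
X_j=\Tr f_j\big(N\rho(E_j)(H_j-E_j)\big),\qquad f_j(w)=\frac1{2\pi}\int\chi_j(\tau)e^{i\tau w}\,d\tau .
\]
We write $X^{(+1)}=X$ and $X^{(-1)}=\overline X$.

\begin{theorem}
Fix $\beta\in\{1,2\}$, $\varepsilon>0$, an even $n\ge2$, and signs $q_j=\pm1$ with $\sum_jq_j=0$. Put $c=\varepsilon/(400n)$ and $y=\max_{j<k}y_{jk}$. Assume
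\[
N^{1/2+\varepsilon}\le W\le N^{1-\varepsilon},\quad |E_j|\le2-\varepsilon,\quad N^\varepsilon\le y\le N^cg,\quad \min_{j<k}y_{jk}\ge N^{-c}y .
\]
Assume also that either all third moments of each pair $(\re H_{ab},\im H_{ab})$ vanish, or $y\le N^{-\varepsilon}W^{1/2}$. Then, uniformly in $W$, the $E_j$ and $\theta$,
\begin{align}
\E\prod_{j=1}^nX_j^{(q_j)}={}&\big(1+O(N^{-c})\big)\prod_{j=1}^n\Big[\frac{\chi_j(2\pi)e^{-2\pi is_j}}{2\pi^{2/\beta}}\Big]^{(q_j)}
\prod_{j<k}\Big[\frac{y_{jk}^2}{P(s_j-s_k,x)}\Big]^{2q_jq_k/\beta}\nonumber\\
&+O\big(N^{-c}y^{-2n/\beta}\big).
\label{main}
\end{align}
\end{theorem}

There is no further average over energy, and matrices of random signs are included. For $n=2$ and $s=s_1-s_2$ the theorem gives
\begin{equation}
\E X_1\overline{X_2}=\chi_1(2\pi)\overline{\chi_2(2\pi)}\;\frac{e^{-2\pi is}P(s,x)^{2/\beta}}{4(\pi y)^{4/\beta}}+O\big(N^{-c}y^{-4/\beta}\big).
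\label{two}
\end{equation}
This is Eq.~(\ref{AA}) tested against $f_1$ and $\overline{f_2}$. Since $P\ge e^{-4\sqrt{y/g}}$, the amplitude in Eq.~(\ref{AA}) dominates the error up to $y=c'g\ln^2N$, for some $c'>0$. This range includes the beginning of the stretched exponential tail.

One consequence concerns the Heisenberg time. Suppose that the third moments vanish, that $\theta=0$, and that $\chi_1=\chi_2=1$ near $2\pi$. Fix $E_1$ and denote the left side of Eq.~(\ref{two}) by $\mathcal C(s)$. For every continuous $\phi$ of compact support,
\begin{equation}
\frac4g\int(\pi s)^{4/\beta}e^{2\pi is}\,\mathcal C(s)\,\phi(s/g)\,ds\;\longrightarrow\;\int P(gu,0)^{2/\beta}\phi(u)\,du .
\label{heis}
\end{equation}
To see this, apply the theorem with $\varepsilon/3$ to $|s|\ge N^{\varepsilon/3}$. The remaining $s$ contribute $o(1)$, because $\mathcal C=O(N^{\xi})$ for every $\xi>0$ by Eq.~(\ref{I1}) below, while $g\gtrsim N^{2\varepsilon}$.

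The left side of Eq.~(\ref{heis}) probes the derivative of order $4/\beta$ of the structure factor near $\tau=2\pi$, with resolution $1/g$. In random matrix theory $P=1$, and this derivative contains a delta function. In the limit (\ref{heis}) the delta function is replaced by the Fourier transform of $P(gu,0)^{2/\beta}$, which is smooth. In this sense the jump in the third derivative of the orthogonal structure factor is rounded off, as predicted in \cite{AA}.

\medskip
We now turn to the proof. We add to each $H_j$ its own small, independent GOE or GUE matrix. The average over these matrices factorizes, so only a one-level formula is needed (Lemma~\ref{exact}). This is what makes $\beta=1$ and general $n$ accessible. Each $X_j$ becomes an explicit amplitude times a random phase (Lemma~\ref{one}), and the phases are Gaussian (Lemma~\ref{gauss}), as in the picture of \cite{BK}. Finally, the correlator is almost exactly a polynomial in the variance of the added noise (Lemmas~\ref{apriori} and \ref{poly}). We can therefore extrapolate to zero noise.

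A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$. An event holds with high probability (w.h.p.) if its complement has negligible probability. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le N^\xi Y$ w.h.p.\ for every $\xi>0$, uniformly in all parameters. By the usual net argument, resolvent bounds hold simultaneously for all spectral parameters and times.

Let $G(z)=(H-z)^{-1}$ and $m(z)=\int\rho(E)(E-z)^{-1}dE$. Let $B_\alpha$ be $W^{-1}$ times the projection on block $\alpha$. Put $B_\alpha^\circ=B_\alpha-1/N$ and $M_\eta=\min(N\eta,W\sqrt\eta)$.

We use the following results of Erd\H{o}s and Riabov \cite[Sec.~3]{ER}, which hold for every band matrix of either class. Fix $\xi>0$. Let $z=E+i\eta$ with $|E|\le2-\varepsilon/2$ and $N^{-1+\xi}\le\eta\le1$, and let $z_1,\dots,z_d\in\{z,\bar z\}$. Then
\begin{gather}
G_{ab}-m\delta_{ab}\prec M_\eta^{-1/2},\qquad \Tr(G-m)B_\alpha\prec M_\eta^{-1},\label{I1}\\
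\Tr G(z_1)B_{\alpha_1}\cdots G(z_d)B_{\alpha_d}\prec M_\eta^{1-d},\label{I2}\\
\Tr G(z_1)B_\alpha G(z_2)B_\gamma-\frac1W\Big[\frac{m(z_1)m(z_2)}{1-m(z_1)m(z_2)\Sb}\Big]_{\alpha\gamma}\prec M_\eta^{-2}.\label{I3}
\end{gather}
Moreover, unit eigenvectors with eigenvalues in $[-2+\varepsilon/2,2-\varepsilon/2]$ satisfy
\begin{equation}
\langle\psi_l,B_\alpha^\circ\psi_{l'}\rangle\prec N^{-1}g^{-1/2}.
\label{I4}
\end{equation}
This is \cite[Cor.~3.5]{ER}, in the form quoted in \cite[Eq.~(2.12)]{YY}.

Outside the bulk we need only two crude facts. First, $\|H\|\le4$ w.h.p., by the standard norm bound for each $W\times W$ block. Second, every interval of length $W^{-1/10}$ contains $O_\prec(NW^{-1/10})$ eigenvalues. This follows from \cite[Thm.~2.3]{EKYY} at $\eta=W^{-1/10}$.

The scales of the proof are
\[
\mu=N^c,\qquad \Lambda=N^{\varepsilon/20}=\mu^{20n},\qquad t_*=\frac{y}{N\mu^2},\qquad \kappa_*=\frac{\Lambda y}{N}.
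\]
Let $t\asymp t_*$, $\kappa\asymp\kappa_*$ and $T=Nt$. Since $g\asymp N/L^2$, the hypotheses give
\begin{equation}
\begin{gathered}
\Lambda^{19}\le T\le Cg/\mu\le W,\qquad t\le\Lambda^{-19},\qquad \kappa/t\le\Lambda^2,\\
\kappa L\le\Lambda^{-1},\qquad M_t\asymp T,\qquad M_\kappa\ge\Lambda^{1/3}y .
\end{gathered}
\label{scales}
\end{equation}

\medskip
We begin with the one-level formula. Let $V$ be a GOE or GUE matrix with off-diagonal variance $1/N$. For $v\ge0$ define, with the principal square root,
\[
\varphi_v(w)=\Big(1+\frac i{w'}\Big)\Big(1-\frac v{w'^2}\Big)^{-1/2},\qquad w'=w-\frac i2(1+v).
\]
For real $w$, direct computation gives
\begin{equation}
|\varphi_v(w)|^{-4}=1+\frac{v(1+v)^2}{[w^2+(1-v)^2/4]^2},\qquad\text{so}\quad|\varphi_v(w)|\le1 .
\label{mod}
\end{equation}
If $\im w\le0$, the distance from $w'$ to the cut $[-\sqrt v,\sqrt v]$ is comparable to $1+v+|w|$. Cauchy's estimate then gives
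\begin{equation}
|\partial_w^d(\varphi_v-1)|\le C_d(1+v+|w|)^{-1-d},\qquad d\ge0 .
\label{der}
\end{equation}
Define probability measures on $[0,\infty)$ by $\nu_2=\delta_0$ and $\nu_1(dv)=(1+v)^{-2}dv$.

\begin{lemma}\label{exact}
Let $A$ be a fixed Hermitian matrix, real if $\beta=1$, with eigenvalues $\lambda_l$. For $\sigma,\tau>0$ and $h=\sigma\tau$,
\begin{equation}
\E\Tr e^{i\tau(A+\sqrt{N\sigma}\,V)}=-\frac1{2\pi h}\int\nu_\beta(dv)\int_{-\infty}^\infty e^{i\tau\omega}\Big[\prod_l\varphi_v\Big(\frac{\omega-\lambda_l}h\Big)-1\Big]d\omega .
\label{BH}
\end{equation}
\end{lemma}

The $\omega$ integral is improper. It converges uniformly in $v$, by Eq.~(\ref{der}) and one integration by parts. For $\beta=2$, Eq.~(\ref{BH}) is the formula of Br\'ezin and Hikami \cite{BH}. The proof below is a form of Guhr's diffusion in superspace \cite{Guhr}, and a related GOE integral without the source $A$ appears in \cite{GGK}. What we need from the form (\ref{BH}) is that the product has modulus at most one.

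\begin{proof}
Call the right side $U(\sigma,A)$. On functions of the eigenvalues, the generator of $A+\sqrt{N\sigma}\,V$ is
\[
\mathsf L=\beta^{-1}\sum_l\partial_{\lambda_l}^2+\sum_{l\ne l'}(\lambda_l-\lambda_{l'})^{-1}\partial_{\lambda_l}.
\]
We first show that $\partial_\sigma U=\mathsf LU$. Put $F(z)=\det(z-A)$.

In the unitary case let $\Phi=F(z)/F(w)$. Partial fractions give
\[
\mathsf L\Phi=\Big[\tfrac12(\partial_w^2-\partial_z^2)+\frac{\partial_z+\partial_w}{z-w}\Big]\Phi .
\]
Set $z=\omega+ih/2$, $w=\omega-ih/2$ and $I=\int e^{i\tau\omega}(\Phi-1)d\omega$. Then $\mathsf LI=\tau(\partial_h-1/h)I$. Since $U=-I/(2\pi h)$, the claim follows.

In the orthogonal case let $\Phi=F(z)F(w_1)^{-1/2}F(w_2)^{-1/2}$. Partial fractions now give
\[
\mathsf L\Phi=\Big[\partial_{w_1}^2+\partial_{w_2}^2-\tfrac12\partial_z^2+\frac{\partial_{w_1}-\partial_{w_2}}{w_1-w_2}+\sum_{j=1,2}\frac{\partial_z+2\partial_{w_j}}{z-w_j}\Big]\Phi .
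\]
Set $z=\omega+ih/2$ and $w_{1,2}=\omega-ih/2\pm\sqrt u$, and define $I(h,u)$ as before. The $\omega$ contour can be closed around the singularities. Hence $I$ is smooth for $u\ge0$, and $I$ and its derivatives grow at most polynomially in $u$. In the new variables
\[
\mathsf LI=\Big[\tau\partial_h+2\partial_uu\partial_u-\frac{2h\tau+4u\partial_u}{h^2+u}\Big]I .
\]
Substituting $u=h^2v$ and lowering the $\omega$ contour by $hv/2$ shows that
\[
U=-\frac1{2\pi}\int_0^\infty\Upsilon I\,du,\qquad \Upsilon=\frac{h\,e^{-u/2\sigma}}{(h^2+u)^2}.
\]
With $h=\sigma\tau$ we have
\[
\frac{d\Upsilon}{d\sigma}=\Big[\frac1\sigma+\frac u{2\sigma^2}-\frac{4h\tau}{h^2+u}\Big]\Upsilon
=\partial_u\Big[2u\partial_u\Upsilon+\frac{4u\Upsilon}{h^2+u}\Big]-\frac{2h\tau\Upsilon}{h^2+u},
\]
because the last square bracket equals $-u\Upsilon/\sigma$. Integration by parts in $u$ has no boundary terms, and it gives $\partial_\sigma U=\mathsf LU$.

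To find the initial value, move the contour in Eq.~(\ref{BH}) to $\im\omega=-1$. There $|\varphi_v-1|\le Ch/|\omega-\lambda_l|$. Expand the product in the differences $\varphi_v-1$. The terms of degree two or more contribute $O_N(h)$ to $U$, uniformly in $A$. The linear terms give $\Tr e^{i\tau A}$ times a bounded factor independent of $A$. Since $\varphi_v(w)=1+i/w+O_v(w^{-2})$, this factor tends to $1$ as $h\to0$, by one integration by parts and dominated convergence.

Thus $U$ is bounded for bounded $\sigma$, and it tends to $\Tr e^{i\tau A}$ uniformly in $A$. It\^o's formula now gives Eq.~(\ref{BH}).
\end{proof}

Let $\rho_u$ be the semicircle law of variance $u$. Put $\ell_u(z)=\int\ln(z-\lambda)\rho_u(d\lambda)$ and $m_u=-\ell_u'$. Then $z=-1/m_u-um_u$ and $\ell_u=-\ln(-m_u)+um_u^2/2$. Let $m=m(E+i0)$, so that $|m|=1$ and $\im m=\pi\rho(E)$. On the line $z(u)=E+(1-u)m$ we therefore have
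\begin{equation}
m_u(z(u))=m,\qquad \ell_u(z(u))+\tfrac12(1-u)m^2=\ell_1(E+i0).
\label{char}
\end{equation}
Note also that $N\im\ell_1(E+i0)=\pi(N-s(E))$.

\begin{lemma}\label{one}
Let $t\asymp t_*$ and $|E|\le2-\varepsilon$. Let $A/\sqrt{1-t}$ be a band matrix independent of $V$. Put $Z(z)=\Tr\ln(z-A)-N\ell_{1-t}(z)$ and $\mathfrak a=2\pi\rho(E)^2T$. For $f=f_j$ and $\chi=\chi_j$,
\[
\E_V\Tr f\big(N\rho(E)(A+\sqrt t\,V-E)\big)=-\frac{\chi(2\pi)\,e^{-2\pi is(E)+2i\im Z(E+tm)}+O_\prec(\Lambda^{-1})}{2(\pi\mathfrak a)^{2/\beta}} .
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(E)$. Apply Lemma~\ref{exact} with $\sigma=t/N$, $\tau=Nk$ and $\omega=E+tp$. The left side becomes
\begin{equation}
-\frac1{4\pi^2\rho}\int\nu_\beta(dv)\iint\frac{\chi(k/\rho)}k\,e^{iTkp}(\Phi-1)\,dp\,dk,\qquad \Phi=\prod_l\varphi_v\Big(\frac{\omega-\lambda_l}{tk}\Big).
\label{int}
\end{equation}
Here $k$ lies in a compact subset of $(0,\infty)$. Fix a small $\xi>0$. We first show that three regions are negligible w.h.p.

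(a) \emph{The region $|p|\ge N^\xi$, cut off smoothly.} By Eqs.~(\ref{mod}) and (\ref{der}),
\[
|\partial_k^d\Phi|\le C_d\,\mathcal N^d,\qquad \mathcal N=1+\sum_l\big(1+|\omega-\lambda_l|/t\big)^{-1}.
\]
So each integration by parts in $k$ gains a factor $\mathcal N/(T|p|)$. If $|\omega-E|\le\varepsilon/4$, then $\mathcal N\prec T$ by Eq.~(\ref{I1}). Otherwise $T|p|\ge\varepsilon N/4$, and the crude counting bound gives $\mathcal N\prec N(W^{-1/10}+t)$. In both cases the gain is a power of $N$, so the region is negligible. In the remaining region $|p|\le2N^\xi$, the term $-1$ is negligible by integration by parts in $p$.

(b) \emph{The region $v\ge1/t$.} Here $|\partial_p^d\Phi|\le C_d(1+Nt^2)^d$, again by Eqs.~(\ref{mod}) and (\ref{der}). Each integration by parts in $p$ gains a factor $1/T+t$.

(c) \emph{The region $N^\xi/T\le v\le1/t$.} By Eq.~(\ref{I1}), at least $T(1+v)/C$ eigenvalues lie within $tk(1+v)$ of $\omega$. For each of them, $|\varphi_v|^{-4}\ge1+v/[2(1+v)^2]$. Hence $|\Phi|\le\exp(-N^\xi/C)$.

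Now let $v\le N^\xi/T$ and $|p|\le2N^\xi$. Put $z=E+t(p+ik/2)$ and $h=tk$. The numerator of $\Phi$ is $F(z-ihv/2)$. Its denominator is the geometric mean of the two values $F(\bar z-ihv/2\pm h\sqrt v)$. By Eq.~(\ref{I1}) and Cauchy's estimate, $\partial_z^dZ\prec t^{-d}$ for $d\ge1$. Taylor expansion gives
\[
\ln\Phi=2iN\im\ell_{1-t}(z)+2i\im Z(z)-\pi\rho kTv+O_\prec\big(N^{2\xi}(t+1/T)\big),
\]
and the same bound holds for all derivatives of the error in $p$ and $k$.

The rapidly varying phase in Eq.~(\ref{int}) is thus $T\psi$, where $\psi=kp+2t^{-1}\im\ell_{1-t}(z)$. The derivatives of order $d$ of the remaining amplitude are $O_\prec(N^{d\xi})$. We have
\[
\partial_p\psi=k-2\im m_{1-t}(z),\qquad \partial_k\psi=p-\re m_{1-t}(z).
\]
The Hessian is $\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)+O(t)$, and the higher derivatives are bounded. By Eq.~(\ref{char}), the unique critical point is $p+ik/2=m$. There $k=2\pi\rho$ and $e^{iT\psi}=e^{-2\pi is(E)}$. By stationary phase, Eq.~(\ref{int}) equals
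\[
-\frac1{2\pi\mathfrak a}\int_{v\le N^\xi/T}\nu_\beta(dv)\Big[\chi(2\pi)e^{-2\pi is(E)+2i\im Z(E+tm)-\pi\mathfrak av}+O_\prec\big(N^{C\xi}(t+1/T)\big)\Big].
\]
The integral of $e^{-\pi\mathfrak av}$ is $1$ for $\beta=2$, and $(\pi\mathfrak a)^{-1}(1+O(1/T))$ for $\beta=1$. Since $\xi$ is arbitrary, the lemma follows from Eq.~(\ref{scales}).
\end{proof}

\medskip
Next we average the phases. For $0\le t\le\theta'\le\kappa<1$ consider
\begin{equation}
H_j(t,\theta',\kappa)=\sqrt{1-\kappa}\,H+\sqrt{\kappa-\theta'}\,Y_0+\sqrt{\theta'-t}\,Y_j+\sqrt t\,V_j .
\label{family}
\end{equation}
Here $Y_0$ is another Gaussian band matrix, the $V_j$ are copies of $V$, and all the matrices on the right are independent. The theorem concerns the point $(0,\theta,\theta)$.

Let $A_j$ be the sum of the first three terms. Write $\mathsf m_j=m(E_j+i0)$, and let $Z_j$ be the value of $Z(E_j+t\mathsf m_j)$ for $A=A_j$. Put $\mathcal D(w)=\det(1-w\Sb)$.

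\begin{lemma}\label{gauss}
If $t\asymp t_*$, $\kappa\asymp\kappa_*$ and $t\le\theta'\le Cy/N$, then
\[
\E\,e^{2i\sum_jq_j\im Z_j}=\mathcal D(1-t)^{2n/\beta}\prod_{j<k}\big|\mathcal D\big((1-\theta')\mathsf m_j\overline{\mathsf m}_k\big)\big|^{4q_jq_k/\beta}+O(\Lambda^{-1/4}).
\]
\end{lemma}

The proof follows resolvents along characteristics, as was done in \cite{HL} for linear statistics and in \cite{YY,ER} for products of resolvents.

\begin{proof}
Realize $A_j$ as the endpoint of a process $A_j(u)$, with $u_0=1-\kappa\le u\le1-t$. It starts at $\sqrt{u_0}H$ and has Brownian increments with variance profile $S$. The increments are common to all $j$ until time $1-\theta'$, and independent afterwards. At each time $A_j(u)/\sqrt u$ is a band matrix, so Eqs.~(\ref{I1})--(\ref{I3}) apply after rescaling. The self-energy is
\[
\mathcal S[X]_{ab}=\delta_{ab}\sum_{b'}S_{ab'}X_{b'b'}+\mathbf 1_{\beta=1}\mathbf 1_{a\ne b}\,S_{ab}X_{ba}.
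\]

\emph{Step 1: two resolvents at different energies.} Fix one of the processes $A(u)$. Let $G$ be its resolvent at $z_j(u)=E_j+(1-u)\mathsf m_j$, and let $G'$ be its resolvent at $z_k(u)$ or $\overline{z_k(u)}$. Write $m=\mathsf m_j$, and $m'=\mathsf m_k$ or $\overline{\mathsf m}_k$ accordingly. Define the $L\times L$ matrices
\[
\mathcal T_{\alpha\gamma}=\Tr GB_\alpha G'B_\gamma,\qquad \mathcal K=W^{-1}mm'(1-umm'\Sb)^{-1}.
\]
Let $\|\cdot\|_{\max}$ denote the largest modulus of an entry. We claim that
\begin{equation}
N\kappa\|\mathcal T\|_{\max}\prec\Lambda^{-1/3}\ \ \text{if }m'=\mathsf m_k,\qquad
N\kappa\|\mathcal T-\mathcal K\|_{\max}\prec\Lambda^{-1}\ \ \text{if }m'=\overline{\mathsf m}_k .
\label{claim}
\end{equation}

Equation~(\ref{I2}) with large $d$ bounds the operator norm of $B_\alpha^{1/2}GB_\gamma^{1/2}$ by $O_\prec(M_\eta^{-1})$. With $d=2$ it bounds the Hilbert--Schmidt norm by $O_\prec(M_\eta^{-1/2})$. So for $d\ge2$, Eq.~(\ref{I2}) also holds for unequal spectral parameters with imaginary parts of modulus $\gtrsim\eta$. Throughout the flow $M_\eta\gtrsim T$. Also $\|B_\alpha^{1/2}Ge_a\|^2\prec1/T$, by Eq.~(\ref{I1}).

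It\^o's formula gives $dG=-G\,dA\,G+G(\mathcal S[G]-m)G\,du$. In the drift of $\mathcal T_{\alpha\gamma}$, the first term of $\mathcal S$ in $\Tr G\,\mathcal S[GB_\alpha G']G'B_\gamma$ produces $W(\mathcal T\Sb\mathcal T)_{\alpha\gamma}$. The other terms are of three kinds.
\begin{itemize}
\item Products of $\Tr(G-m)B_{\alpha'}$, or of its analogue for $G'$, with a trace of three resolvents. Their coefficients sum to $O(N)$.
\item For $\beta=1$, traces of four resolvents, obtained from the second term of $\mathcal S$ by using $G^{\mathsf T}=G$. Their coefficients sum to $O(N)$.
\item For $\beta=1$, the correction for $a=b$, which is $O_\prec(LT^{-2})$.
\end{itemize}
All three are $O_\prec(NT^{-3})$. The quadratic variation of $\mathcal T_{\alpha\gamma}$ grows at a rate at most $C\sum_{ab}S_{ab}|(GB_\alpha G'B_\gamma G)_{ab}|^2$, plus the analogous term for $G'$. This is $O_\prec(NT^{-5})$. Since $N\kappa\le\Lambda^2T$, the Burkholder inequality gives
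\begin{equation}
\mathcal T(u)=\mathcal T(u_0)+\int_{u_0}^uW\mathcal T\Sb\mathcal T\,du'+O_\prec(\Lambda^2T^{-2}).
\label{ric}
\end{equation}
The matrix $\mathcal K$ solves the same equation without the error term.

Suppose $m'=\mathsf m_k$. For $k=j$, Eq.~(\ref{I3}) gives $\|\mathcal T(u_0)\|_{\max}\prec W^{-1}+M_\kappa^{-2}$. Here we used that $\Sb$ has spectrum in $[-1/3,1]$, while $m^2$ lies on the unit circle away from $1$. Moving one spectral parameter by $O(y/N)$ adds $O_\prec(y/(N\kappa M_\kappa))$, by Cauchy's estimate. So $N\kappa\|\mathcal T(u_0)\|_{\max}\prec\Lambda^{-1/3}$ for every $k$, by Eq.~(\ref{scales}). Since $\|W\mathcal T\Sb\mathcal T\|_{\max}\le N\|\mathcal T\|_{\max}^2$, Eq.~(\ref{ric}) and continuity in $u$ preserve this bound.

Suppose $m'=\overline{\mathsf m}_k$. At time $u_0$, regard $\mathcal T-\mathcal K$ as a function of the spectral parameters $w_1+iw_2$ and $w_1-iw_2$, with $m$ and $m'$ the corresponding values of $m_{u_0}$. It is holomorphic and $O(N^2)$ on a polydisc of radius $\asymp\kappa$ around $(\re z_j,\im z_j)$. At real $(w_1,w_2)$ it is $O_\prec(T^{-2})$, by Eq.~(\ref{I3}).

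The point we need lies in the concentric polydisc of radius $C\kappa/\Lambda$. There the function differs from its Taylor polynomial of degree $d$ by $O(N^2\Lambda^{-d})$. A polynomial of degree $d$ is bounded on a polydisc with real center by $C_d$ times its maximum over the real points. Taking $d$ large gives $\|\mathcal T-\mathcal K\|_{\max}\prec T^{-2}$ at $u_0$.

The absolute row and column sums of $W\mathcal K\Sb$ are at most $1/(1-u)$. So $\delta=\|\mathcal T-\mathcal K\|_{\max}$ obeys
\[
\delta(u)\le O_\prec(\Lambda^2T^{-2})+\int_{u_0}^u\Big(\frac{2\delta}{1-u'}+N\delta^2\Big)du' .
\]
As long as $N\kappa\delta\le1$, Gronwall's inequality gives $\delta\prec(\kappa/t)^2\Lambda^2T^{-2}$. Thus $N\kappa\delta\prec\Lambda^8/T\le\Lambda^{-1}$. By continuity this holds for all $u$, which proves Eq.~(\ref{claim}).

\emph{Step 2: the martingale.} Let $Z_j(u)=\Tr\ln(z_j(u)-A_j(u))-N\ell_u(z_j(u))$, and let $G_j=(A_j(u)-z_j(u))^{-1}$. It\^o's formula and Eq.~(\ref{char}) give
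\[
dZ_j=\Tr G_j\,dA_j-\frac12\sum_{ab}S_{ab}\Big[(G_j-\mathsf m_j)_{aa}(G_j-\mathsf m_j)_{bb}+\mathbf 1_{\beta=1}\mathbf 1_{a\ne b}(G_j)_{ab}^2\Big]du .
\]
We have $\sum_{ab}S_{ab}G_{ba}G'_{ab}=W\Tr\Sb\mathcal T$. By Eqs.~(\ref{I1}) and (\ref{claim}), the integrated drift is therefore $O_\prec(\Lambda^2/T+\Lambda^{-1/3}+\kappa L)$.

At time $u_0$ all the $A_j$ coincide. Since $\sum q_j=0$, Eq.~(\ref{I1}) gives $\sum_jq_jZ_j(u_0)\prec y/M_\kappa$. Hence
\[
\sum_jq_jZ_j=\mathcal M+O_\prec(\Lambda^{-1/3}),\qquad \mathcal M=\sum_jq_j\int_{u_0}^{1-t}\Tr G_j\,dA_j .
\]
While two processes coincide, the covariation of $\Tr G\,dA$ and $\Tr G'dA$ grows at the rate $(2/\beta)W\Tr\Sb\mathcal T+O_\prec(L)$. After they separate, the rate is zero. Also $W\Tr\Sb\mathcal K=-\partial_u\ln\mathcal D(umm')$. By Eq.~(\ref{claim}), half the quadratic variation of $2\im\mathcal M$ is $\mathcal V+O_\prec(\Lambda^{-1/3})$, where
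\[
\mathcal V=-\frac2\beta\sum_{j,k}q_jq_k\big[\ln\mathcal D(u_{jk}\mathsf m_j\overline{\mathsf m}_k)-\ln\mathcal D(u_0\mathsf m_j\overline{\mathsf m}_k)\big].
\]
Here $u_{jj}=1-t$, and $u_{jk}=1-\theta'$ for $j\ne k$.

Stop the martingale when half its quadratic variation reaches $\mathcal V+1$; this happens with negligible probability. The exponential martingale of $2i\im\mathcal M$ then has mean one, and so $\E e^{2i\im\mathcal M}=e^{-\mathcal V}+O(\Lambda^{-1/4})$. Note that $\mathcal V\ge-o(1)$.

It remains to remove the terms with $u_0$. Since $\sum q_j=0$, we may subtract $\ln\mathcal D(u_0)$ from each of them. The eigenvalues of $\Sb$ are $[1+2\cos(2\pi l/L)]/3$. So each difference is at most
\[
C\frac yN\sum_{|l|\le L/2}\frac1{\kappa+l^2/L^2}\le\frac{Cy}{M_\kappa}\le C\Lambda^{-1/3}.\qedhere
\]
\end{proof}

\medskip
We now remove the added noise. Eigenvector equidistribution was used for such a comparison, to first order, in \cite{XYYY,YY}. Gaining precision by a high-order expansion in the variance goes back to the reverse heat flow of \cite{EPRSY}. We need both ideas, for $n$ correlated matrices at once.

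Put $d_0=\lceil(2n+2)/c\rceil$, $K=d_0(d_0+1)+1$ and $y_0=y/\mu\le g$. Set $\iota=1$ if $\theta<Kt_*$, and $\iota=0$ otherwise. If $\iota=1$, then $x^2=O(y/\mu^2)$. In that case the hypothesis on $y_{jk}$ gives
\begin{equation}
N|E_j-E_k|\gtrsim y_0\qquad(j\ne k).
\label{sep}
\end{equation}
In the family (\ref{family}) we follow the path
\[
(t,\theta',\kappa)=(rt_*,\ \theta+\iota rt_*,\ \theta+r\kappa_*),\qquad 0\le r\le K .
\]
If $\iota=1$, we precede it by the segment $(1+r)(0,\theta,\theta)$, $-1\le r\le0$. At the start of the path every $H_j$ is a band matrix, and if $\iota=1$ they all equal $H$.

From now on $G_j(z)$ is the resolvent of $H_j(t,\theta',\kappa)$, and we call $j$ its label. Let $\mathcal H=\{1/N,2/N,4/N,\dots\}\cap(0,1]$. The allowed arguments of $G_j$ are $E_j\pm i\eta$ with $\eta\in\mathcal H$, and $E_j+(w\pm i)/N$ with $w$ real. All constants may grow polynomially in the $w$'s.

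A \emph{word} is a product of traces $\Tr(GJ\,GJ\cdots GJ)$ with a bounded total number of factors. Each $G$ is some $G_j$ at an allowed argument. Each \emph{junction} $J$ is one of the following:
\begin{itemize}
\item a matrix unit $e_ae_b^{\mathsf T}$;
\item $\sqrt{y_0}\,B_\alpha^\circ$, between resolvents with the same label;
\item $\sqrt{y_0}\,B_\alpha$, between resolvents with different labels, and only if $\iota=1$.
\end{itemize}
The \emph{weight} of a linear combination of words is the sum of the moduli of its coefficients.

We next compute derivatives along the path. Let $\partial_{ab}^j$ be the derivation with $\partial_{ab}^jG_k=-\delta_{jk}G_je_ae_b^{\mathsf T}G_j$. For diagonal matrices $B$, $B'$ put
\[
Q^{jk}(B,B')=\sum_{ab}B_{aa}B'_{bb}\,\partial_{ab}^j\big(\partial_{ba}^k+\mathbf 1_{\beta=1}\partial_{ab}^k\big),\qquad
Q_0^{jk}=\mathbf 1_{\beta=1}\sum_aS_{aa}\partial_{aa}^j\partial_{aa}^k .
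\]
We have $S_{ab}=W\sum_{\alpha\gamma}\Sb_{\alpha\gamma}(B_\alpha)_{aa}(B_\gamma)_{bb}$. The same formula with $B^\circ$ in place of $B$ gives $S_{ab}-1/N$. Gaussian integration by parts therefore yields, for a smooth function $\Psi$ of words,
\begin{align*}
\partial_t\E\Psi&=-\frac12\sum_j\E\Big[W\sum_{\alpha\gamma}\Sb_{\alpha\gamma}Q^{jj}(B_\alpha^\circ,B_\gamma^\circ)-Q_0^{jj}\Big]\Psi,\\
\partial_{\theta'}\E\Psi&=-\sum_{j<k}\E\Big[W\sum_{\alpha\gamma}\Sb_{\alpha\gamma}Q^{jk}(B_\alpha,B_\gamma)-Q_0^{jk}\Big]\Psi .
\end{align*}
The second formula is needed only if $\iota=1$.

The operator $Q^{jk}(B,B')$ cuts one $G_j$ and one $G_k$, and reconnects the four ends through $B$ and $B'$. Each new junction joins label $j$ to label $k$. For $\beta=1$ a segment may have to be reversed, which is allowed because $G^{\mathsf T}=G$. Thus both brackets map a word to a combination of words of weight $O(N/y_0+L)$.

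For $\partial_\kappa\E\Psi$ we use the cumulant expansion \cite{KKP} in the entries of $H$. The second cumulants cancel against the contribution of $Y_0$. The cumulants of order $d\ge3$ give products of $d$ derivatives $\partial^j_{ab}$ or $\partial^j_{ba}$. Their coefficients are constants times $(1-\kappa)^{d/2-1}$, and their total weight is $O(NW^{1-d/2})$.

Altogether, up to the remainder of the cumulant expansion,
\begin{equation}
\frac d{dr}\E\Psi=\E\,\mathcal G_r\Psi ,
\label{gen}
\end{equation}
where $\mathcal G_r$ maps a word to a combination of words of weight
\begin{equation}
O\big(t_*N/y_0+\kappa_*L\big)=O(1/\mu).
\label{weight}
\end{equation}
Nonzero third moments add $O(\kappa_*NW^{-1/2})=O(\Lambda yW^{-1/2})$ to the weight. Under the alternative hypothesis of the theorem, this too is $O(1/\mu)$.

To bound words, put $\Gamma_j=\sum_{\eta\in\mathcal H}\im G_j(E_j+i\eta)$. The \emph{control variables} $\Theta$ are
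\[
(\Gamma_j)_{aa},\qquad y_0\Tr\Gamma_jB_\alpha^\circ\Gamma_jB_\alpha^\circ,\qquad y_0|\Tr G_j(E_j+i\eta)B_\alpha^\circ|^2\quad(\eta\in\mathcal H),
\]
together with $y_0\Tr\Gamma_jB_\alpha\Gamma_kB_\alpha$ for $j\ne k$ if $\iota=1$. Each is nonnegative. Each is a combination, of weight $O(\ln^2N)$, of words with at most two junctions.

Suppose that all $\|H_j\|\le C$, which holds w.h.p., and that all $\Theta\le\Theta_*$ for some $\Theta_*\ge1$. Then
\begin{equation}
\text{every word with $d$ junctions is }O(\Theta_*^d).
\label{word}
\end{equation}
Indeed, $\Gamma_j$ is comparable to $|H_j-E_j-i/N|^{-1}$. So $G_j(z)=\Gamma_j^{1/2}U\Gamma_j^{1/2}$ with $\|U\|\le C$. For each junction, $\|\Gamma_j^{1/2}J\Gamma_k^{1/2}\|_{\rm HS}\le\Theta_*$. This bounds every trace with at least two junctions, and also every entry $(G_j)_{ab}$.

The only other trace is $\sqrt{y_0}\Tr G_j(z)B_\alpha^\circ$. At $z=E_j\pm i\eta$ its squared modulus is a control variable. At $z=E_j+(w\pm i)/N$ we compare it with its value at $w=0$, using the resolvent identity and $\|\Gamma_j\|_{\rm HS}^2\le2N^2\Theta_*$. This proves Eq.~(\ref{word}).

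\begin{lemma}\label{apriori}
Uniformly along the path, every control variable is $O_\prec(1)$. Hence every word is $O_\prec(1)$.
\end{lemma}

\begin{proof}
Consider first the start of the path. Equation~(\ref{I1}) and the monotonicity of $\eta\im G_{aa}$ in $\eta$ give $(\Gamma_j)_{aa}\prec1$. Hence $\Tr\Gamma_j\prec N$.

Expand $\Tr\Gamma_jB_\alpha^\circ\Gamma_kB_\alpha^\circ$ in eigenvectors, where $j=k$ or $\iota=1$. Pairs of bulk eigenvectors contribute $O_\prec(1/g)$, by Eq.~(\ref{I4}). On the other eigenvectors $\Gamma_j$ and $\Gamma_k$ are $O(1)$. So the other pairs contribute at most $C\Tr(\Gamma_j+\Gamma_k)(B_\alpha^\circ)^2\prec1/W$. For $j\ne k$, Eq.~(\ref{sep}) gives
\[
N^{-2}\Tr\Gamma_j\Gamma_k\le\frac{C\Tr(\Gamma_j+\Gamma_k)}{N^2|E_j-E_k|}\prec\frac1{y_0}.
\]
Since $B_\alpha=B_\alpha^\circ+1/N$, this bounds the control variables with two labels.

For $\eta\ge\eta_1=g^{1/2}/N$, Eq.~(\ref{I1}) gives $\Tr G_j(E_j+i\eta)B_\alpha^\circ\prec g^{-1/2}$. For smaller $\eta$, subtract the value at $\eta_1$ and expand in eigenvectors. The bulk contributes $O_\prec(g^{-1/2})$, by Eq.~(\ref{I4}). The rest contributes $O(\eta_1)$, because $B_\alpha^\circ$ has trace norm at most $2$. So all $\Theta\prec1$ at the start.

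To propagate this bound, fix an integer $p$ with $N^{40/p}\le\mu^{1/2}$. Put $\Xi=N^{-3}\sum\Theta^p$, where the sum runs over the at most $N^2$ control variables. At the start, $\Xi\le1$ w.h.p. Let $\mathfrak h$ be a smooth increasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We apply Eq.~(\ref{gen}) to $\Psi=\mathfrak h(\Xi-l)$, for $l=1,2,\dots$.

All derivatives of $\Psi$ vanish unless $l\le\Xi\le l+1$. On that event all $\Theta\le CN^{3/p}$, and $N^{-3}\sum\Theta^{p'}\le C$ for $0\le p'\le p$. In a term of $\mathcal G_r\Psi$ with $d$ derivatives, at most $d$ control variables are differentiated. They form words with at most $3d$ junctions. By Eq.~(\ref{word}), the term is at most its weight times $N^{10d/p}$.

This bound is deterministic once the norms are bounded. So it also holds when one entry of $H$ is moved toward zero, and it controls the remainder of the cumulant expansion. The remainder at order $d$ is $O(NW^{1-d/2}N^{10d/p})$, which is $O(N^{-D})$ for large $d$. The event that some norm is large contributes a negligible amount, because all derivatives are polynomially bounded.

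Let $\mathfrak p_l$ be the supremum of $\mathbb P(\Xi\ge l)$ along the path. Integrating Eq.~(\ref{gen}) gives
\[
\mathfrak p_{l+1}\le CN^{40/p}\mu^{-1}\mathfrak p_l+O(N^{-D})\le C\mu^{-1/2}\mathfrak p_l+O(N^{-D}).
\]
After a bounded number of steps, $\mathfrak p_l=O(N^{-D})$. Since $p$ and $D$ can be taken arbitrarily large, $\Theta\prec1$.
\end{proof}

\begin{lemma}\label{poly}
Let $\Omega(r)$ be the value of $\E\prod_jX_j^{(q_j)}$ at the point $r$ of the path. Then
\begin{equation}
\Omega(0)=\sum_{r=1}^K(-1)^{r-1}\binom Kr\Omega(r)+O(N^{-2n-1}).
\label{extra}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi$ be a word, and apply Eq.~(\ref{gen}) to $\Psi\,[1-\mathfrak h(\Xi-1)]$. The cutoff controls the cumulant remainder as in the last proof. By Lemma~\ref{apriori}, it can then be removed at negligible cost. Thus
\[
\E_r\Psi=\E_0\Psi+\int_0^r\E_{r'}\mathcal G_{r'}\Psi\,dr'+O(N^{-D}).
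\]
Replace the coefficients of $\mathcal G_r$ by their Taylor polynomials of degree $d_0$ in $r$. This costs $O_\prec(\kappa_*^{d_0})$, and $\kappa_*\le1/\mu$. Now iterate $d_0$ times. By Eq.~(\ref{weight}) and Lemma~\ref{apriori}, $\E_r\Psi$ is a polynomial in $r$ of degree less than $K$, up to $O_\prec(\mu^{-d_0})$. Here $\mu^{-d_0}\le N^{-2n-2}$.

The function $f_j$ is entire and decays rapidly on horizontal lines. By Cauchy's formula, $X_j$ is an integral of $N^{-1}\sum_aG_j(E_j+(w\pm i)/N)_{aa}$ against rapidly decaying functions of $w$. So $\Omega$ is also a polynomial of degree less than $K$, up to $O(N^{-2n-1})$. The $K$th finite difference of such a polynomial vanishes, which is Eq.~(\ref{extra}).
\end{proof}

\begin{proof}[Proof of the Theorem]
The coefficients in Eq.~(\ref{extra}) are bounded and sum to one. It is therefore enough to prove Eq.~(\ref{main}) for each of $\Omega(1),\dots,\Omega(K)$.

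At these points Lemmas~\ref{one} and \ref{gauss} apply. Given the $A_j$, the $X_j$ are independent. With $\mathfrak a=2\pi\rho(E_1)^2Nt$ we obtain
\begin{equation}
\Omega(r)=\mathfrak a^{-2n/\beta}\Big\{\prod_j\Big[\frac{\chi_j(2\pi)e^{-2\pi is_j}}{2\pi^{2/\beta}}\Big]^{(q_j)}\,\E\,e^{2i\sum_jq_j\im Z_j}+O(\Lambda^{-1/2})\Big\}.
\label{omega}
\end{equation}
Since $\mathfrak a\asymp y/\mu^2$ and $\mu^{4n}\Lambda^{-1/4}\le1/\mu$, this error and the error in Lemma~\ref{gauss} contribute $O(\mu^{-1}y^{-2n/\beta})$.

It remains to evaluate the determinants. The product over the eigenvalues of $\Sb$ gives
\[
3^L\mathcal D(w)=4w^L\sinh^2(L\gamma/2),\qquad 2\cosh\gamma=3/w-1 .
\]
All the arguments we need satisfy $|1-w|\le Cy/N\le C\mu/L^2$. Hence $w^L=1+O(\mu/L)$ and $\gamma^2=3(1-w)(1+O(\mu/L^2))$.

Write $m(E+i0)=e^{i\vartheta}$. Then $ds=2\pi\rho^2N\,d\vartheta$. For $w=(1-\theta')\mathsf m_j\overline{\mathsf m}_k$ we find
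\[
(L\gamma/2)^2=\zeta_{jk}\big(1+O(\mu/L^2)\big)+O\Big(\frac y{\mu^2g}\Big),\qquad \zeta_{jk}=\frac{x^2-i(s_j-s_k)}g .
\]
The last error comes from $\theta'-\theta$. We have $y/(\mu g)\le|\zeta_{jk}|\le y/g\le\mu$. Also $|\partial_\zeta\ln\sinh\sqrt\zeta|\le C(|\zeta|^{-1}+|\zeta|^{-1/2})$ for $|\arg\zeta|\le3\pi/4$. Equation~(\ref{P}) now gives, with relative errors $O(1/\mu)$,
\[
3^L\big|\mathcal D\big((1-\theta')\mathsf m_j\overline{\mathsf m}_k\big)\big|\simeq\frac{4y_{jk}}{g\,P(s_j-s_k,x)^{1/2}},\qquad 3^L\mathcal D(1-t)\simeq\frac{4\mathfrak a}g .
\]
Insert these values in Lemma~\ref{gauss}. Because $\sum_{j<k}q_jq_k=-n/2$, the powers of $3^L$ and of $4/g$ cancel. The factor $\mathfrak a^{2n/\beta}$ cancels the prefactor in Eq.~(\ref{omega}). What remains is Eq.~(\ref{main}).
\end{proof}

\medskip
We close with three remarks.

1) The symmetry class enters the result in two places. In Lemma~\ref{one}, the integral over $v$ changes the amplitude from $\mathfrak a^{-1}$ to $\mathfrak a^{-2}$. In Lemma~\ref{gauss}, time reversal doubles the variance of the phases. The two changes match, so the auxiliary scale $\mathfrak a$ drops out in both classes.

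2) On the ring, $P(gu,0)$ decays like a stretched exponential in $u$, with exponent $1/2$. Its moments of even order $d$ therefore grow like $(2d)!$, up to exponential factors. The limiting profile in Eq.~(\ref{heis}) is thus infinitely differentiable, but it is not analytic at the Heisenberg time.

3) The theorem does not cover the symplectic formula of \cite{AA}, higher dimensions, separations $y<N^\varepsilon$, or the smooth part of $R$. For the first two, our method would need at least the analogues of Eqs.~(\ref{I1})--(\ref{I4}).

\end{document}
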